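# Private Gradient Descent on Publicly Estimated Priors: Optimal Use of Arbitrary Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private convex empirical risk minimization (ERM) when something about the problem is publicly known. Kairouz, Ribero, Rush and Thakurta treated the case of a known subspace. We allow arbitrary information, summarized as a prior $\pi$ over models, and pre-condition noisy gradient descent with the optimal transport map from the Gaussian distribution to $\pi$. The resulting algorithm has no learning rate. On a bounded domain it competes with every distribution $Q$ over models at cost $O(\sqrt{(1+\mathrm{KL}(Q\|\pi))\log(1/\delta)}/\varepsilon n)$, in any dimension.

We prove that this is essentially the best use of public information. Under concentrated differential privacy, the guarantee of any algorithm against each comparator is matched, up to a logarithm and a lower-order term, by ours with a suitable prior. We also characterize the private sample complexity of every convex Lipschitz task on a bounded Euclidean domain. At constant accuracy, it is the same for pure central privacy and for local privacy with one bit per user. For concentrated privacy it is the square root of that number.

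## 1 Introduction

Private convex ERM in $p$ dimensions has excess risk of order $\sqrt p/\varepsilon n$ in the worst case [BST14]. Public information is the usual way around this bound. Kairouz et al. [KRRT20] and Zhou et al. [ZWB21] estimate a $k$-dimensional gradient subspace from public data and project onto it. This replaces $p$ by $k$, at an additive cost for the error of the estimate.

A subspace is only one kind of information. Public data may instead supply several conflicting subspaces, a library of pretrained models, or a generative model of good parameters. We ask what such information is worth in general, and which algorithm extracts that value.

Our starting point is the matrix square root used as a pre-conditioner in [KRRT20]. The map $y\mapsto\Sigma^{1/2}y$ is the optimal transport map from standard Gaussian noise to $\mathcal N(0,\Sigma)$. Such a map exists for every target distribution, and we show that it is the right pre-conditioner in general.

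### 1.1 Problem Definition

Let $D=(d_1,\dots,d_n)$ and $\mathcal L(\theta;D)=\frac1n\sum_i\ell(\theta;d_i)$. Each $\ell(\cdot;d)$ is convex and $L$-Lipschitz on $\mathbb R^p$, and need not be smooth. Except in Section 5, outputs lie in a compact convex set $\mathcal C$ of diameter $R$. Neighboring datasets differ by replacing one record.

We condition on all public information, so algorithms may depend on it arbitrarily. Such information makes some models cheaper to compete with than others. We record this in the *risk profile* of an algorithm $\mathcal A$:
$$\mathsf{Risk}_{\mathcal A}(u)=\sup_D\ \big\{\mathbb E\,\mathcal L(\mathcal A(D);D)-\mathcal L(u;D)\big\},\qquad u\in\mathcal C .$$
The supremum is over all datasets of $n$ convex $L$-Lipschitz losses. The profile is Lipschitz in $u$ and takes values in $[0,LR]$.

### 1.2 Our Contributions

We state results for $\rho$-zero-concentrated differential privacy (zCDP) and write
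$$\sigma=\frac Ln\sqrt{2/\rho}.\tag{1}$$
For $(\varepsilon,\delta)$-differential privacy (DP), take $\sigma=O(L\sqrt{\log(1/\delta)}/\varepsilon n)$.

**A dimension independent bound for every prior.** Each prior $\pi$ defines a noisy gradient method $\mathcal A_\pi$.

**Theorem 1.1 (Informal version of Theorem 4.1).** *For all datasets and all distributions $Q$,*
$$\mathbb E\,\mathcal L(\mathcal A_\pi(D);D)\le\mathbb E_{\theta\sim Q}\,\mathcal L(\theta;D)+\sigma R\Big(\sqrt{2\,\mathrm{KL}(Q\|\pi)}+1\Big).$$
*The same algorithm satisfies a multiscale bound in terms of the prior mass of balls around each comparator.*

The general-purpose alternative, the exponential mechanism [MT07], pays the divergence itself in place of its square root.

**Optimality among all uses of public information.**

**Theorem 1.2 (Informal version of Theorem 4.3).** *Let $\mathcal A$ be any $\rho$-zCDP algorithm, and let $\pi$ be its output distribution when all losses are zero. Then $\mathcal A_\pi$ matches the entire risk profile of $\mathcal A$, up to a logarithmic factor and an additive $O(\sigma R)$. If the comparator is drawn from a known distribution $\nu$, then $\mathcal A_\nu$ is optimal on average in the same sense.*

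The additive term is the cost of a one-dimensional problem. For log-concave $\nu$ we also determine the optimal rate under $(\varepsilon,\delta)$-DP (Theorem 4.4).

**The sample complexity of every convex task.**

**Theorem 1.3 (Informal version of Theorem 4.6).** *Every convex Lipschitz learning task on $\mathcal C$ has a complexity $\mathsf d$ with the following property. For constant privacy parameters and a constant slack in accuracy, its sample complexity is of order $\mathsf d$ under pure DP, $\mathsf d$ under local DP, and $\sqrt{\mathsf d}$ under zCDP.*

The quadratic gain of Gaussian noise over pure privacy is familiar from mean estimation. The theorem shows that it is available on every such task and is never larger. Convexity matters here: for learning parities, local privacy is exponentially more expensive than pure central privacy [KLNRS11].

### 1.3 Techniques

**Transport as a mirror map.** The transport map is the gradient of a convex function $\phi$. We smooth $\phi$ by the noise that has yet to be added and use the result as a potential. The privacy noise then leaves the expected potential unchanged, so no term involving its norm appears.

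**A comparator coupled to the noise.** The regret bound allows the comparator to depend on the total noise. We pull $Q$ back to Gaussian space and couple it to the noise by Talagrand's transport inequality. This produces the square root. Doing so at several scales gives the multiscale bound with no change to the algorithm.

**Recovering a prior from an algorithm.** By group privacy, an accurate algorithm must place mass near each comparator even when its input is empty. At every scale, this mass is what the multiscale bound requires.

### 1.4 Other Related Work

Public data has been used to build pre-conditioners [ADFJT21] and mirror maps [A+22]. Ullah et al. [UMBGA24] give minimax rates in terms of the number of public samples. Talwar et al. [TTZ14] give Gaussian width bounds, using either smoothness or a suitable mirror map. Regularized exponential mechanisms [GLL22] handle strongly log-concave priors. These works do not give an algorithm that is optimal for an arbitrary prior.

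The closest precedents for Theorem 1.3 are the following. Beimel et al. [BNS19] characterize pure private learning by representation dimension, of which $\mathsf d$ is a variant. Bun and Steinke [BS16] prove packing bounds for zCDP and convert zCDP estimators to pure ones at quadratic cost. Błasiok et al. [BBNS19] obtain packing characterizations for query release under zCDP and local DP. We use the same packing principle, and supply matching algorithms for all convex tasks.

Several of our tools are borrowed. Smoothing a potential by future noise comes from online learning [RSS12, ALST14], as does the study of comparator-dependent bounds [FRS15]. With zero gradients, our iterates form a discrete Bass martingale [BBHK20]. The multiscale functional is a truncation of Fernique's majorizing measure integral [Fer75]; see [AB07] for its PAC-Bayesian use. If the divergence is known in advance, tuned exponential weights also give Theorem 1.1 up to constants. Theorem 1.2 needs all scales at once, which the transport map provides.

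### 1.5 Notation

Norms are Euclidean, $\mathbb B(u,r)$ is a closed ball, and $\xi\sim\mathcal N(0,I_p)$. For convex $\phi$, put
$$\phi_v(y)=\mathbb E\,\phi(y+\sqrt v\,\xi),\qquad \mathsf{Br}_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$
For a prior $\pi$ on $\mathcal C$ and $u\in\mathcal C$, put
$$h_\pi(u,r)=\sqrt{\log\frac1{\pi(\mathbb B(u,r))}},\qquad \Gamma_\pi(u)=\inf_{0<a\le R}\Big\{La+\sigma\int_a^R h_\pi(u,r)\,dr\Big\}.$$
All hidden constants are absolute.

## 2 Background

**Optimal transport.** We use three classical results.

- **Brenier** [Bre91]. If $\pi$ has finite second moment, there is a convex $\phi:\mathbb R^p\to\mathbb R$ with $\nabla\phi(\xi)\sim\pi$. We call $\phi$ the *potential* of $\pi$.
- **Talagrand** [Tal96]. For every distribution $\widetilde Q$, there is a coupling of $\xi$ and $Y\sim\widetilde Q$ with $\mathbb E\|\xi-Y\|^2\le2\,\mathrm{KL}(\widetilde Q\,\|\,\mathcal N(0,I))$.
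- **Caffarelli** [Caf00]. If $\pi\propto e^{-V}$ with $\nabla^2V\succeq s^{-2}I$, then $\nabla\phi$ is $s$-Lipschitz.

**Differential privacy.** An algorithm is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and events $S$. Pure DP means $\delta=0$. It is $\rho$-zCDP if, for every $\lambda>1$, the Rényi divergence of order $\lambda$ between these outputs is at most $\rho\lambda$. We use the following facts from [BS16].

- Adding $\mathcal N(0,s^2I)$ to a query of sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. These parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
- If $\mathcal A$ is $\rho$-zCDP and $D,D'$ differ in $m$ records, then
$$\mathrm{KL}(\mathcal A(D)\,\|\,\mathcal A(D'))\le\rho m^2.\tag{2}$$

In an $\varepsilon$-*local* protocol, users speak once each, in order. Each message is $\varepsilon$-DP in its sender's record, given the earlier messages and the public randomness.

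## 3 Analysis of Transport Pre-conditioning

### 3.1 Algorithm Description

> **Algorithm 1 ($\mathcal A_\pi$).**
>
> **Input:** the potential $\phi$ of $\pi$, a noise level $\sigma$, and a horizon $T\ge L^2/\sigma^2$.
>
> Set $y_0=0$ and $v_t=(T-t+1)/T$. For $t=1,\dots,T$:
> 1. Predict $\theta_t=\nabla\phi_{v_t}(y_{t-1})$.
> 2. Take $\nabla_t\in\partial f_t(\theta_t)$, where $f_t$ is the current loss, and draw $b_t\sim\mathcal N(0,\sigma^2TI_p)$.
> 3. Update $y_t=y_{t-1}-(\nabla_t+b_t)/(\sigma T)$.
>
> **Output:** $\bar\theta=\frac1T\sum_t\theta_t$.

If $\pi$ is supported on $\mathcal C$, then $\nabla\phi\in\mathcal C$ almost everywhere. Each $\theta_t$ is an average of such values, so it lies in $\mathcal C$ without projection.

If $\pi=\mathcal N(0,\Sigma)$, then $\theta_t=\Sigma^{1/2}y_{t-1}$. The method is then noisy gradient descent pre-conditioned by $\Sigma^{1/2}$.

### 3.2 Regret Analysis

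**Theorem 3.1 (Appendix A.1).** *Fix convex $L$-Lipschitz functions $f_1,\dots,f_T$. Assume that $\pi$ is supported on $\mathcal C$ and put $\beta=R$, or assume that $\nabla\phi$ is $\beta$-Lipschitz. Let $Y$ be any square-integrable vector, coupled with $\xi$ in any way, such that $\phi$ is almost surely differentiable at $Y$. Then*
$$\frac1T\sum_{t=1}^T\Big(\mathbb Ef_t(\theta_t)-\mathbb Ef_t(\nabla\phi(Y))\Big)\le\sigma\,\mathbb E\,\mathsf{Br}_\phi(\xi,Y)+\frac{\sigma\beta}2 .$$

The algorithm does not depend on $Y$, so we may choose $Y$ to suit the losses.

**Lemma 3.2 (Appendix A.2).** *Let $\pi$ be supported on $\mathcal C$.*

*(a) If $\mathrm{KL}(Q\|\pi)<\infty$, there is such a $Y$ with $\nabla\phi(Y)\sim Q$ and $\mathbb E\,\mathsf{Br}_\phi(\xi,Y)\le R\sqrt{2\,\mathrm{KL}(Q\|\pi)}$.*

*(b) Let $u\in\mathcal C$ and $0<a\le R$, and suppose $I=\int_a^Rh_\pi(u,r)\,dr<\infty$. There is such a $Y$ with $\|\nabla\phi(Y)-u\|\le4a$ and $\mathbb E\,\mathsf{Br}_\phi(\xi,Y)\le9I$.*

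### 3.3 Proof sketch

Each step adds noise of variance $1/T$ to $y$ and removes the same variance from the smoothing. These effects cancel in expectation. The potential therefore tracks $-\sum_t\langle\nabla_t,\theta_t\rangle/(\sigma T)$, up to an error involving only the clean gradients. Bounding the final potential from below by its tangent at $Y$ gives the theorem.

For the lemma, $\mathsf{Br}_\phi(\xi,Y)$ is at most a distance between models times a distance between noise vectors. The first is bounded by the current scale, and the second by Talagrand's inequality.

## 4 Private Transport Pre-conditioning for ERM

### 4.1 Estimating the prior with public data

Run Algorithm 1 with $f_t=\mathcal L(\cdot;D)$ and with $\sigma$ as in (1).

**Theorem 4.1 (Appendix A.3).** *For every prior $\pi$ on $\mathcal C$, the algorithm $\mathcal A_\pi$ is $\rho$-zCDP and satisfies all of the following.*

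*(a) For all $D$ and $Q$, $\ \mathbb E\,\mathcal L(\bar\theta;D)\le\mathbb E_Q\,\mathcal L(\theta;D)+\sigma R\big(\sqrt{2\,\mathrm{KL}(Q\|\pi)}+1\big)$.*

*(b) For all $u\in\mathcal C$, $\ \mathsf{Risk}_{\mathcal A_\pi}(u)\le9\,\Gamma_\pi(u)+\sigma R$.*

*(c) $\mathbb E_{u\sim\pi}\,\mathsf{Risk}_{\mathcal A_\pi}(u)\le\sigma\,\mathbf{Tr}\big(\mathrm{Cov}(\pi)^{1/2}\big)+\sigma R$.*

By (a), competing with a model that has a $b$-bit description in a public prefix code costs $O(\sigma R\sqrt b)$.

Part (c) is a trace bound in the style of AdaGrad, and part (a) can be exponentially smaller. For the uniform prior on $M$ orthonormal models, the trace is of order $\sqrt M$, whereas (a) gives $\sqrt{\log M}$.

**Corollary 4.2 (Appendix A.4).** *Assume $0\in\mathcal C$ and $\sigma\le L$.*

*(i) Given public subspaces $V_1,V_2,\dots$ of dimensions $k_1,k_2,\dots$, there is one prior such that, for all $u$ and $i$,*
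$$\mathsf{Risk}_{\mathcal A_\pi}(u)=O\Big(\sigma R\sqrt{k_i+\log(2i)}+\mathrm{dist}(u,V_i)\,\min\{L,\sigma\sqrt p\}\Big).$$

*(ii) Suppose the subgradients of $\mathcal L$ on $\mathcal C$ lie within $\gamma L$ of a public subspace of dimension $k\ge1$. Then a prior built from that subspace gives excess risk $O\big(\sigma R\sqrt{k\log(3L/\sigma)}+\gamma LR\big)$.*

Part (ii) has the form of the guarantee in [KRRT20]. Suppose further that $\mathcal C$ is a centered ball, and that the gradients lie in a subspace whose projector is estimated with operator-norm error $\gamma$. Some minimizer is then within $\gamma R$ of the estimated subspace. Part (i) improves the term $\gamma LR$ to $\gamma R\min\{L,\sigma\sqrt p\}$, without knowledge of $\gamma$.

### 4.2 Other uses of public information do not help

Let $\omega(B)=B\log(eLR/B)$, with $\omega(0)=0$. This function is increasing and concave on $[0,LR]$.

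**Theorem 4.3 (Appendix B.1).** *Let $\rho\le1$, and let $\mathcal A$ be any $\rho$-zCDP algorithm.*

*(a) Let $\pi$ be the output distribution of $\mathcal A$ when all losses are zero. For every $u\in\mathcal C$,*
$$\mathsf{Risk}_{\mathcal A_\pi}(u)\le36\,\omega\big(\mathsf{Risk}_{\mathcal A}(u)\big)+28\,\sigma R .$$

*(b) For every distribution $\nu$ on $\mathcal C$,*
$$\mathbb E_{u\sim\nu}\,\mathsf{Risk}_{\mathcal A_\nu}(u)\le72\,\omega\big(\mathbb E_{u\sim\nu}\,\mathsf{Risk}_{\mathcal A}(u)\big)+64\,\sigma R .$$

The competitor may inspect entire loss functions, estimate pre-conditioners privately, and use unlimited computation. Part (b) also says which prior to use: the conditional distribution of the target model given the public data.

The next result is for approximate DP. It identifies a broad class of beliefs for which subspaces and traces already give the optimal rate.

**Theorem 4.4 (Appendix B.2).** *Let $\nu$ be log-concave on $\mathcal C$, with covariance eigenvalues $s_1^2\ge\dots\ge s_p^2$. Let $\varepsilon\le1$ and $0<\delta\le\varepsilon^2/(3p)$, and put*
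$$\Lambda=L\max_k\ s_k\sqrt k\,\min\Big\{1,\frac{\sqrt k}{\varepsilon n}\Big\}.$$
*Every $(\varepsilon,\delta)$-DP algorithm has $\mathbb E_\nu\mathsf{Risk}_{\mathcal A}\ge c\Lambda-LR/n$, for an absolute $c>0$. An $(\varepsilon,\delta)$-DP algorithm that runs Algorithm 1 on a top eigenspace achieves*
$$\mathbb E_\nu\mathsf{Risk}_{\mathcal A}=O\Big(\big(\Lambda\log(ep)+LR/\varepsilon n\big)\sqrt{\log(1/\delta)}\Big).$$

### 4.3 The sample complexity of convex tasks

Now draw the records independently from a distribution $P$, and let $F_P(\theta)=\mathbb E_{d\sim P}\,\ell(\theta;d)$. Throughout, $\varepsilon\le1$.

Algorithm 1 has a local version, based on a halfspace randomizer with public coins (compare [DJW18, BaS15]). Set $T=n$ and $\kappa=\tanh(\varepsilon/2)$. Round $t$ proceeds as follows.

1. The server publishes $\theta_t$ and a fresh $z_t\sim\mathcal N(0,I)$.
2. User $t$ computes $g_t\in\partial\ell(\theta_t;d_t)$. The user returns $s_t\in\{\pm1\}$ with mean $-\kappa\frac{\|g_t\|}{L}\,\mathrm{sign}\langle z_t,g_t\rangle$.
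3. The server sets $y_t=y_{t-1}+s_tz_t/\sqrt n$.

**Theorem 4.5 (Appendix C.1).** *This protocol is $\varepsilon$-local. For every prior $\pi$ on $\mathcal C$ and all $P$ and $Q$,*
$$\mathbb EF_P(\bar\theta)\le\mathbb E_QF_P+O\bigg(\frac{LR\sqrt{1+\mathrm{KL}(Q\|\pi)}}{\varepsilon\sqrt n}\bigg).$$

A *task* consists of a loss, an arbitrary family $\mathcal P$ of distributions, and a target value $\tau(P)$ for each $P\in\mathcal P$. A learner *solves it with slack $\alpha$* if its output satisfies $\mathbb EF_P\le\tau(P)+\alpha$ for all $P\in\mathcal P$. Define
$$\mathsf d=\inf_\pi\ \sup_{P\in\mathcal P}\ \inf\big\{\mathrm{KL}(Q\|\pi):\ \mathbb E_QF_P\le\tau(P)\big\},$$
where $\pi$ and $Q$ range over distributions on $\mathcal C$.

**Theorem 4.6 (Appendix C.2).** *Normalize $L=R=1$ and let $0<\alpha\le1$. For every task, the following sample sizes are necessary and sufficient.*

| Privacy | Necessary for slack $0$ | Sufficient for slack $\alpha$ |
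|---|---|---|
| $\frac{\varepsilon^2}2$-zCDP | $\sqrt{2\mathsf d}/\varepsilon$ | $O\big(\sqrt{1+\mathsf d}\,/(\alpha\min\{\alpha,\varepsilon\})\big)$ |
| pure $\varepsilon$-DP | $\mathsf d/\varepsilon$ | $O\big((1+\mathsf d)/(\alpha\min\{\alpha,\varepsilon\})\big)$ |
| $\varepsilon$-local | $\mathsf d/(2\varepsilon^2)$ | $O\big((1+\mathsf d)/(\alpha\varepsilon)^2\big)$, one bit per user |

The middle row follows the argument of [BNS19] and is included for comparison.

To apply the theorem to a given learner, let $\tau(P)$ be its expected loss on $P$. For constant $\alpha$ and $\varepsilon$, any pure DP learner with $n$ samples is then matched within $\alpha$, on every distribution, by a zCDP learner with $O(\sqrt n)$ samples. It is also matched by a one-bit local protocol with $O(n)$ users.

## 5 Interlude: Unconstrained Minimization

Theorem 3.1 also covers $\mathcal C=\mathbb R^p$. Let $\pi\propto e^{-V}$ with $\nabla^2V\succeq s^{-2}I$. Caffarelli's theorem gives $\mathsf{Br}_\phi(x,y)\le\frac s2\|x-y\|^2$. The coupling (4) in Appendix A.2 then yields
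$$\mathbb E\,\mathcal L(\bar\theta;D)\le\mathbb E_Q\,\mathcal L(\theta;D)+\sigma s\big(\mathrm{KL}(Q\|\pi)+\tfrac12\big).$$

For $\pi=\mathcal N(0,s^2I)$, the algorithm is ordinary noisy gradient descent. Suppose that all subgradients of $\mathcal L$ lie in the range of an unknown rank-$k$ projector $M$, and let $\theta^*$ be a minimizer. Choose $Y=M\theta^*/s+(I-M)\xi$. Then $\nabla\phi(Y)=sY$ is also a minimizer, so Theorem 3.1 bounds the excess risk by
$$\frac\sigma2\Big(s(k+1)+\frac{\|M\theta^*\|^2}s\Big).$$
The best $s$ gives $\sigma\|M\theta^*\|\sqrt{k+1}$, the unconstrained rate of [KRRT20]. Their constrained and unconstrained settings thus correspond to two choices of prior.

## 6 Discussion

Under concentrated privacy, a prior captures the value of public information for convex ERM, and noisy gradients suffice to realize that value.

Two limitations remain. First, Algorithm 1 needs only $\lceil\rho n^2/2\rceil$ noisy gradients, but we make no claim that the transport map of a general prior can be evaluated efficiently. Computing it consumes no privacy budget.

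Second, our lower bounds for arbitrary priors and tasks do not cover $(\varepsilon,\delta)$-DP, and Theorem 4.6 cannot be extended to it. Consider the loss $\|\theta-d\|$, with $P$ a point mass at one of $M$ orthonormal vectors and $\tau=0$. Here $\mathsf d=\log M$, yet a stability-based histogram needs a number of samples independent of $M$. Finding the right complexity measure for approximate DP beyond log-concave beliefs remains open.

## A Proofs of the Upper Bounds

### A.1 Theorem 3.1

**Smoothness.** Suppose $\pi$ is supported on $\mathcal C$, so that $\phi$ is Lipschitz. For a unit vector $e$, Gaussian integration by parts gives
$$e^\top\nabla^2\phi_v(y)\,e=v^{-1/2}\,\mathbb E\big[\langle\xi,e\rangle\,\langle\nabla\phi(y+\sqrt v\xi),e\rangle\big]\le\frac R{2\sqrt v}.$$
The inequality holds because the second factor lies in an interval of length $R$, whose midpoint may be subtracted. Hence $\phi_{v_t}$ is $\beta_t$-smooth with $\beta_t=R/(2\sqrt{v_t})$, and $\sum_t\beta_t\le RT$.

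If instead $\nabla\phi$ is $\beta$-Lipschitz, take $\beta_t=\beta$. In both cases $\sum_t\beta_t\le\beta T$.

**Potential drop.** The vector $b_t/(\sigma T)$ has covariance $I/T$, and $v_t=v_{t+1}+1/T$ with $v_{T+1}=0$. Conditionally on the past,
$$\mathbb E\,\phi_{v_{t+1}}(y_t)=\phi_{v_t}\Big(y_{t-1}-\frac{\nabla_t}{\sigma T}\Big)\le\phi_{v_t}(y_{t-1})-\frac{\langle\nabla_t,\theta_t\rangle}{\sigma T}+\frac{\beta_tL^2}{2\sigma^2T^2}.$$
Sum over $t$. Since $\phi_1(0)=\mathbb E\phi(\xi)$ and $T\ge L^2/\sigma^2$,
$$\frac1T\sum_t\mathbb E\langle\nabla_t,\theta_t\rangle\le\sigma\big(\mathbb E\phi(\xi)-\mathbb E\phi(y_T)\big)+\frac{\sigma\beta}2.\tag{3}$$

**The comparator.** Realize $\xi$ as $-\sum_tb_t/(\sigma T)$, which is standard Gaussian. Draw $Y$ from its conditional distribution given $\xi$. Put $U=\nabla\phi(Y)$ and $\bar g=\frac1T\sum_t\nabla_t$. Then $y_T=\xi-\bar g/\sigma$, and convexity gives
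$$\phi(y_T)\ge\phi(Y)+\langle U,\xi-Y\rangle-\langle U,\bar g\rangle/\sigma .$$
Substituting in (3),
$$\frac1T\sum_t\mathbb E\langle\nabla_t,\theta_t-U\rangle\le\sigma\,\mathbb E\,\mathsf{Br}_\phi(\xi,Y)+\frac{\sigma\beta}2 .$$
Finally, $f_t(\theta_t)-f_t(U)\le\langle\nabla_t,\theta_t-U\rangle$ holds pointwise, whatever the dependence between $U$ and the iterates. ∎

### A.2 Lemma 3.2

Let $q=dQ/d\pi$, and let $\widetilde Q$ have density $q\circ\nabla\phi$ with respect to $\mathcal N(0,I)$. Since $\nabla\phi(\xi)\sim\pi$, the map $\nabla\phi$ sends $\widetilde Q$ to $Q$, and $\mathrm{KL}(\widetilde Q\,\|\,\mathcal N(0,I))=\mathrm{KL}(Q\|\pi)$. Talagrand's inequality gives a coupling with
$$\nabla\phi(Y)\sim Q,\qquad\mathbb E\|\xi-Y\|^2\le2\,\mathrm{KL}(Q\|\pi).\tag{4}$$
As $Y$ has a density, $\phi$ is almost surely differentiable at $Y$. This construction does not require bounded support.

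**(a)** By convexity,
$$\mathsf{Br}_\phi(\xi,Y)\le\langle\nabla\phi(\xi)-\nabla\phi(Y),\xi-Y\rangle\le R\|\xi-Y\|.$$
Now apply (4).

**(b)** Put $r_j=2^{-j}R$ and $h_j=h_\pi(u,r_j)$, so that $h_0=0$. Let $J\ge0$ be the least index with $r_J\le4a$. If $J=0$, take $Y=\xi$. Otherwise $r_{J+1}>a$, and so $h_1,\dots,h_J$ are finite.

Set $Y_0=\xi$. For $1\le j\le J$, apply (4) to $\pi$ conditioned on $\mathbb B(u,r_j)$. Draw the resulting vectors $Y_j$ independently given $\xi$. Then
$$\|\nabla\phi(Y_j)-u\|\le r_j,\qquad\mathbb E\|Y_j-\xi\|\le\sqrt2\,h_j .$$

The convex function $\psi=\phi-\langle u,\cdot\rangle$ has the same Bregman divergence as $\phi$, and $\|\nabla\psi(Y_j)\|\le r_j$. Therefore
$$\begin{aligned}\mathsf{Br}_\phi(\xi,Y_J)&=\sum_{j=1}^J\big(\psi(Y_{j-1})-\psi(Y_j)\big)-\langle\nabla\psi(Y_J),\xi-Y_J\rangle\\&\le\sum_{j=1}^Jr_{j-1}\|Y_{j-1}-Y_j\|+r_J\|\xi-Y_J\|.\end{aligned}$$
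By the triangle inequality through $\xi$, the expectation is at most
$$\sqrt2\sum_{j=1}^J(r_{j-1}+r_j)h_j=3\sqrt2\sum_{j=1}^Jr_jh_j.$$
Since $h_\pi(u,\cdot)$ is nonincreasing, $r_jh_j\le2\int_{r_{j+1}}^{r_j}h_\pi(u,r)\,dr$. As $6\sqrt2<9$, the choice $Y=Y_J$ works. ∎

### A.3 Theorem 4.1

Compute $\nabla_t$ by averaging per-record subgradients, chosen by a fixed rule. Its sensitivity is at most $2L/n$. The total privacy parameter is therefore $T\cdot(2L/n)^2/(2\sigma^2T)=\rho$.

Parts (a) and (b) follow from Theorem 3.1, Lemma 3.2 and Jensen's inequality. For (b) we also use $\mathcal L(\nabla\phi(Y);D)\le\mathcal L(u;D)+4La$.

For (c), apply Theorem 3.1 with a constant $Y=y$. For almost every $y$,
$$\mathsf{Risk}_{\mathcal A_\pi}(\nabla\phi(y))\le\sigma\big(\mathbb E\phi(\xi)-\phi(y)+\langle\nabla\phi(y),y\rangle\big)+\sigma R .$$
Averaging over Gaussian $y$ leaves $\sigma\,\mathbb E\langle\nabla\phi(\xi),\xi\rangle+\sigma R$. Subtract the mean of $\nabla\phi(\xi)$, and apply Cauchy–Schwarz to each coordinate in an eigenbasis of $\mathrm{Cov}(\pi)$. This bounds the expectation by $\mathbf{Tr}(\mathrm{Cov}(\pi)^{1/2})$. ∎

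### A.4 Corollary 4.2

**(i)** Draw $i$ with probability $1/(i(i+1))$, and draw $v$ uniformly from the ball of radius $2R$ in $V_i$. Independently, draw $s$ uniformly from $[0,4R]$ and $w$ uniformly from $\mathbb B(0,s)$. Let $\pi$ be the distribution of the projection of $v+w$ onto $\mathcal C$.

Fix $u$, $i$ and $r\le R$. Write $u=u_1+u_2$ with $u_1\in V_i$ and $u_2\perp V_i$, and put $b=\|u_2\|\le R$. Given $i$, the event $\|v-u_1\|\le r/2$ has probability at least $(r/4R)^{k_i}$. For the event $\|w-u_2\|\le r/2$ there are two cases.

- If $r\ge4b$, it holds whenever $s\le r/4$. This has probability $r/(16R)$.
- If $r<4b$, then $s\in[2b,4b]$ with probability at least $r/(16R)$. For such $s$, we have $w\in\mathbb B(u_2,r/4)$ with probability at least $(r/16b)^p$.

Projection onto $\mathcal C$ does not increase the distance to $u$. Hence
$$h_\pi(u,r)\le\sqrt{\log (i(i+1))}+\sqrt{(k_i+1)\log(16R/r)}+\sqrt{p\log_+(16b/r)} .$$
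Apply Theorem 4.1(b), once with $a\downarrow0$ and, if $b>0$, once with $a=\min\{16b,R\}$.

**(ii)** Let $\Pi$ project onto the subspace. Choose at most $(3L/\sigma)^k$ points of $\mathcal C$ whose images form a $(\sigma R/L)$-net of $\Pi\mathcal C$. Let $\pi$ be uniform on these points. For a minimizer $\theta^*$, one of them satisfies
$$\mathcal L(\theta;D)-\mathcal L(\theta^*;D)\le L\|\Pi(\theta-\theta^*)\|+\gamma LR\le\sigma R+\gamma LR.$$
Apply Theorem 4.1(a) to the point mass there. ∎

## B Proofs of Optimality

### B.1 Theorem 4.3

**(a)** Fix $u$ and put $B=\mathsf{Risk}_{\mathcal A}(u)$. Let $r>0$ satisfy $r\ge2B/L$. Let $m$ be the least positive integer with $m\ge2nB/(Lr)$. Then $m\le n$ and $m\le1+2nB/(Lr)$.

Let $D$ contain $m$ copies of the loss $L\|\theta-u\|$ and $n-m$ zero losses. By the definition of $B$,
$$\mathbb E\|\mathcal A(D)-u\|\le nB/(mL)\le r/2.$$
So $\mathcal A(D)\in\mathbb B(u,r)$ with probability at least $1/2$. Apply (2) and data processing to this event to get
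$$\tfrac12h_\pi(u,r)^2-\log2\le\rho m^2 .$$
Thus $h_\pi(u,r)\le\sqrt{2\rho}\,m+\sqrt{2\log2}$. By (1) and $\rho\le1$,
$$\sigma h_\pi(u,r)\le4B/r+3\sigma .$$
Take $a=\min\{R,2B/L\}$ in the definition of $\Gamma_\pi$, or let $a\downarrow0$ if $B=0$. This gives
$$\Gamma_\pi(u)\le4\,\omega(B)+3\sigma R.\tag{5}$$
Theorem 4.1(b) completes the proof of (a).

**(b)** Keep the same $\pi$. For $u$ in the support of $\nu$, put $X(u,r)=\pi(\mathbb B(u,r))/\nu(\mathbb B(u,2r))$. If $\|u-\theta\|\le r$, then $\mathbb B(\theta,r)\subseteq\mathbb B(u,2r)$. Hence
$$\mathbb E_{u\sim\nu}X(u,r)=\int\pi(d\theta)\int_{\mathbb B(\theta,r)}\frac{\nu(du)}{\nu(\mathbb B(u,2r))}\le1 .$$
Since $\log X\le X$, we also have $h_\nu(u,2r)\le h_\pi(u,r)+\sqrt{X(u,r)}$.

For each cutoff $a$ in $\Gamma_\pi$, use the cutoff $\min\{2a,R\}$ in $\Gamma_\nu$. This gives
$$\Gamma_\nu(u)\le2\,\Gamma_\pi(u)+2\sigma\int_0^{R/2}\sqrt{X(u,r)}\,dr .$$
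Average over $u\sim\nu$. By (5) and the concavity of $\omega$,
$$\mathbb E_\nu\Gamma_\nu\le8\,\omega(\mathbb E_\nu\mathsf{Risk}_{\mathcal A})+7\sigma R.$$
Apply Theorem 4.1(b) to $\mathcal A_\nu$. ∎

### B.2 Theorem 4.4

The lower bound combines fingerprinting [BUV14, CWZ23] with the slicing theorem [KL25]. The latter states that a log-concave density on $\mathbb R^k$ with identity covariance is bounded by $C_0^k$, for an absolute constant $C_0$.

**A scale at which the prior is smooth.** Fix $k$ with $s_k>0$. Let $W:\mathbb R^p\to\mathbb R^k$ project onto the top $k$ eigenvectors and rescale them, so that $Wu$ has identity covariance for $u\sim\nu$. Then $Wu$ is log-concave and $\|W\|_{op}=1/s_k$.

Let $H(t)$ and $\mathcal I(t)$ be the differential entropy and Fisher information of $Wu+\sqrt t\,z_0$, where $z_0\sim\mathcal N(0,I_k)$. Slicing gives $H(t)\ge-k\log C_0$. The covariance bound gives $H(1)\le O(k)$. De Bruijn's identity states that $H'(t)=\mathcal I(t)/2$.

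If $t\,\mathcal I(t)>k/1024$ throughout $[t_0,1]$, then $H(1)-H(t_0)\ge k\log(1/t_0)/2048$. This is impossible for a small enough absolute constant $t_0$. Fix $t\in[t_0,1]$ with $\mathcal I(t)\le k/(1024\,t)$.

**The instance.** Let $1\le m\le n$. Put $v=Wu+\sqrt t\,z_0$ and $x_i=v+\sqrt t\,z_i$ for $1\le i\le m$, with independent standard Gaussians $z_i$. Use the losses $Ls_k\|W\theta-x_i\|$, padded with zero losses.

Put $w=W\mathcal A(D)$ and $\bar B=\mathbb E_\nu\mathsf{Risk}_{\mathcal A}$. By the triangle inequality,
$$\mathbb E\|w-v\|\le\frac{n\bar B}{mLs_k}+(1+\sqrt2)\sqrt{tk}.$$
Suppose that $\bar B\le mLs_k\sqrt{tk}/n$, and put $r=8\sqrt{tk}$. Then $\|w-v\|<r$ with probability at least $1/2$.

Let $G$ be the projection onto $\mathbb B(0,r)$. Its divergence is nonnegative, and equals $k$ inside the ball. Let $f$ be the density of $v$. Given the $x_i$, the output $w$ is independent of $v$. Integration by parts in $v$ therefore gives
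$$\begin{aligned}\frac k2\le\mathbb E\,(\mathrm{div}\,G)(w-v)&=\mathbb E\Big\langle G(w-v),\ \nabla\log f(v)+\sum_{i=1}^m\frac{z_i}{\sqrt t}\Big\rangle\\&\le\frac k4+8\sqrt k\sum_{i=1}^m\mathbb EX_i,\end{aligned}\tag{6}$$
where $X_i=\langle G(w-v),z_i\rangle/r$. The last step uses $r\sqrt{\mathcal I(t)}\le k/4$.

**Privacy.** Define $X_i'$ in the same way, but run $\mathcal A$ with $x_i$ resampled given $v$. Then $X_i'$ is symmetric and $\mathbb E|X_i'|\le1$. The distributions of $X_i$ and $X_i'$ are $(\varepsilon,\delta)$-close, and $\mathbb EX_i^2\le k$.

Clip both variables at $\pm K$, where $K=k/\varepsilon$. Integrating the privacy inequality over the upper and lower tails gives
$$\mathbb EX_i\le(e^\varepsilon-1)\,\mathbb E|X_i'|+2\delta K+k/K\le5\varepsilon .$$
So (6) forces $m\ge\sqrt k/(160\varepsilon)$. For every smaller $m$ we must therefore have $\bar B>mLs_k\sqrt{t_0k}/n$.

If $\sqrt k\ge320\varepsilon$, there is such an $m$ with $m\ge\min\{n,\sqrt k/(320\varepsilon)\}$. Then $\bar B$ is at least a constant times the $k$-th term of $\Lambda$. Otherwise that term is $O(LR/n)$. This proves the lower bound.

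**Upper bound.** Put $k=\min\{p,\lfloor(\varepsilon n)^2\rfloor\}$. Let $\Pi$ project onto the affine space through the mean of $\nu$ that is spanned by the top $k$ eigenvectors.

Run Algorithm 1 on $\Pi\mathcal C$, with the distribution of $\Pi u$ as prior. Use the $2L$-Lipschitz losses $\ell+L\,\mathrm{dist}(\cdot,\mathcal C)$, and project the output onto $\mathcal C$. The original loss after this projection is at most the penalized loss before it.

By Theorem 4.1(c) and $\mathbb E\|u-\Pi u\|^2=\sum_{j>k}s_j^2$, the average risk is
$$O\Big(\sigma\sum_{j\le k}s_j+L\Big(\sum_{j>k}s_j^2\Big)^{1/2}+\sigma R\Big),\qquad\sigma=O\Big(\frac{L\sqrt{\log(1/\delta)}}{\varepsilon n}\Big).$$
The definition of $\Lambda$ gives $s_j\le\Lambda\varepsilon n/(Lj)$ for $j\le k$, and $s_j^2\le\Lambda^2/(L^2j)$ for $j>k$. Summing these bounds proves the claim. ∎

## C Proofs for Population Risk

### C.1 Theorem 4.5

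Each value of the bit has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$. The ratio of these numbers is $e^\varepsilon$, which proves privacy.

In this proof, put $c_0=\mathbb E|\mathcal N(0,1)|$ and $\sigma=L/(c_0\kappa\sqrt n)=O(L/\varepsilon\sqrt n)$.

**The increment.** Condition on the past and on $d_t$. Put $a=\kappa\|g_t\|/L$ and $e=g_t/\|g_t\|$, with $e$ an arbitrary unit vector if $g_t=0$. The vector $s_tz_t$ has density $1-a\,\mathrm{sign}\langle\cdot,e\rangle$ with respect to $\mathcal N(0,I)$. We may therefore realize it as
$$s_tz_t=\zeta_t-\Delta_t,\qquad\Delta_t=2\chi_t\langle\zeta_t,e\rangle_+\,e .$$
Here the $\zeta_t$ are independent standard Gaussians, independent of all the data, and $\chi_t$ is a fresh Bernoulli$(a)$ variable. Conditionally,
$$\mathbb E\Delta_t=ac_0e=\frac{g_t}{\sigma\sqrt n},\qquad\mathbb E\|\Delta_t\|^2=2a\le2.$$

**Potential drop.** Write $\zeta_t=he+\zeta^\perp$, where $h$ is a standard Gaussian scalar, and define
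$$f(x)=\mathbb E_{\zeta^\perp}\,\phi_{v_{t+1}}\big(y_{t-1}+(xe+\zeta^\perp)/\sqrt n\big).$$
Then $\mathbb Ef(h)=\phi_{v_t}(y_{t-1})$ and $\mathbb Ef'(h)=\langle\theta_t,e\rangle/\sqrt n$. Moreover,
$$\mathbb E\,\phi_{v_{t+1}}(y_t)=\mathbb Ef(h)-a\,\mathbb E[\mathrm{sign}(h)f(h)].$$

For $t<n$, Appendix A.1 gives $0\le f''\le b:=R/(2\sqrt{n(n-t)})$. Expanding at zero,
$$\big|\mathbb E[\mathrm{sign}(h)f(h)]-c_0\,\mathbb Ef'(h)\big|\le b/2+c_0^2\,b\le2b .$$
For $t=n$, the same difference is at most $R/\sqrt n$, because $f'$ takes values in an interval of that length. These errors sum to at most $3R$. Telescoping as in (3) gives
$$\frac1n\sum_t\mathbb E\langle g_t,\theta_t\rangle\le\sigma\big(\mathbb E\phi(\xi)-\mathbb E\phi(y_n)\big)+3\sigma R .$$

**The comparator.** Put $\xi=\sum_t\zeta_t/\sqrt n$ and $\bar g=\frac1n\sum_tg_t$. Then $y_n=\xi-\bar g/\sigma-Z$, where $Z$ is the sum of the centered vectors $\Delta_t/\sqrt n$. These are martingale differences, so $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le2$.

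Draw $Y$ given $\xi$ as in Lemma 3.2(a), and put $U=\nabla\phi(Y)$. Since $U\in\mathcal C$, we have $\mathbb E\langle U,Z\rangle\le\sqrt2R$. The tangent inequality at $Y$ now gives
$$\frac1n\sum_t\mathbb E\langle g_t,\theta_t-U\rangle\le\sigma R\sqrt{2\,\mathrm{KL}(Q\|\pi)}+5\sigma R .$$
Each of $\theta_t$ and $U$ is independent of $d_t$. By convexity, the left side is therefore at least $\mathbb EF_P(\bar\theta)-\mathbb E_QF_P$. ∎

### C.2 Theorem 4.6

**Necessity.** Let $\pi$ be the learner's output distribution on one fixed dataset. Let $Q_P$ be its output distribution on $n$ samples from $P$, so that $\mathbb E_{Q_P}F_P\le\tau(P)$. By convexity of the divergence, it suffices to bound the divergence between the outputs on two fixed datasets.

- Under zCDP, (2) gives $\mathsf d\le\varepsilon^2n^2/2$.
- Under pure DP, group privacy gives $\mathsf d\le\varepsilon n$.
- In the local model, each message contributes at most $\varepsilon(e^\varepsilon-1)\le2\varepsilon^2$ to the chain rule. Hence $\mathsf d\le2\varepsilon^2n$.

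**Sufficiency.** Choose $\pi$ so that every $P$ has a distribution $Q_P$ with $\mathbb E_{Q_P}F_P\le\tau(P)$ and $\mathrm{KL}(Q_P\|\pi)\le\mathsf d+1$. The local row follows from Theorem 4.5.

For the other rows, run at privacy level $\varepsilon'=\min\{\alpha,\varepsilon\}$. Outputs on neighboring datasets are then within total variation $\varepsilon'/2$. Under zCDP this is Pinsker's inequality, and under pure DP the distance is at most $\tanh(\varepsilon'/2)$.

Each loss has oscillation at most $1$ on $\mathcal C$. Replacing one record by an independent copy thus shows that the expected population loss exceeds the expected empirical loss by at most $\alpha/2$. It remains to bound the latter.

Under zCDP, apply Theorem 4.1(a) with $\sigma=2/(\varepsilon'n)$. The expected empirical loss is at most $\tau(P)+O(\sqrt{1+\mathsf d}/(\varepsilon'n))$.

Under pure DP, sample from the distribution proportional to $\exp(-\varepsilon'n\,\mathcal L(\theta;D)/2)\,\pi(d\theta)$. Replacing a record changes the exponent by a function of oscillation at most $\varepsilon'$, so this is $\varepsilon'$-DP. By the Gibbs variational principle, its expected empirical loss is at most $\tau(P)+2(\mathsf d+1)/(\varepsilon'n)$.

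At the stated sample sizes, both error terms are at most $\alpha/2$. ∎
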